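# Source Depth in Model Reprogramming Quantified: A Random Field Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Model Reprogramming (MR) reuses a frozen source network by training only an input transformation and an output mapping. Chung et al. (2025) report that deeper sources give smaller target losses, and explain this through the minimum eigenvalue of the Neural Tangent Kernel (NTK). We ask what frozen depth is worth when there are fewer trainable parameters than labels, so that the target NTK is singular at every depth. For visual prompts and infinitely wide trained sources, we determine the large-depth behavior of the optimal empirical risk without linearizing the target model. With a ReLU source of depth $L$, $p$ prompt pixels, and $n>p$ label constraints left over by the output mapping, the risk has exact order $L^{-2p/(n-p)}$. After rescaling, it converges to an explicit mixture of Weibull laws. In particular, one trainable pixel fits arbitrary scalar labels as $L\to\infty$. The source data affect the constant but not the exponent. For large, well-spread target datasets of size $N_T$, the unexplained fraction of the label variance is $L^{-2p/N_T}+o(1)$, so each pixel stores $\log_2L$ bits.

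## 1 Introduction

Adapting a large network to a new task is cheapest when its weights are left alone. MR places a small trainable layer before a frozen source model and another after it (Elsayed et al., 2019). A common input layer is the Visual Prompt (VP), which pads each target input with the same trainable pixels.

Chung et al. (2025) study MR by treating the source as a kernel ridge regressor and the target model as a kernel machine. Their upper bound on the empirical risk is controlled by the minimum eigenvalue of the target NTK matrix. Their experiments vary the depth of the source. The minimum eigenvalue of the source NTK grows with depth, and the target loss tends to fall.

Their VP, however, has only 1344 parameters. Once the labels outnumber the trainable parameters, the target NTK matrix is singular and the upper bound is trivial at every depth. This suggests a question: *can frozen layers substitute for trainable parameters, and at what rate?*

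One might expect no gain for ReLU networks. As depth grows they approach a constant function, while their input gradients stay bounded (Di Lillo et al., 2024). But the output mapping can subtract the constant and amplify the remainder. We show that this remainder decorrelates over input distances of order $1/L$, so the prompt chooses among about $L^p$ nearly independent models.

We make three contributions. (1) For a fixed target dataset, we find the exact rate and the limit law of the optimal empirical risk. (2) For growing prompts and datasets, we prove that the risk follows the Gaussian distortion–rate function. (3) We identify how the source data enter the limit, and show that the two kernel approximations above miss the effect.

## 2 Preliminaries and Related Works

**Model Reprogramming.** The target dataset consists of unit vectors $x_1,\dots,x_{N_T}\in\mathbb R^{d_T}$, the rows of $X_T$, and labels $y_i\in\mathbb R^{c_T}$, the rows of $Y_T$. A prompt is a point $\delta\in\Omega=[0,p^{-1/2}]^p$, and it acts by
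$$a_\delta(x)=(x,\delta)/\sqrt{1+|\delta|^2}.$$
For a bias-free ReLU source the normalization can be dropped, because the output mapping absorbs it. Given a source model $f_S$ with $c_S$ outputs, we study
$$\mathcal L_{\rm ER}=\inf_{\delta\in\Omega,\ b\in\mathbb R^{c_T\times c_S},\ b_0\in\mathbb R^{c_T}}\ \frac1{N_T}\sum_{i=1}^{N_T}\big|b\,f_S(a_\delta(x_i))+b_0-y_i\big|^2. \tag{1}$$
This is the objective of Chung et al. (2025), with bounded pixels and a bias in the output layer.

Englert and Lazić (2022) reprogram random two-layer networks and list deeper networks as an open direction. Ye et al. (2026) bound the logarithm of the number of hard-label patterns reachable through any ReLU source by $O(pL)$, up to logarithms. Meyer et al. (2025) bound what a transformer prompt can memorize in terms of a Lipschitz constant. These two bounds limit what depth can provide, but do not show that it provides anything. To our knowledge, no matching bounds in the source depth were known.

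**Infinitely Wide Deep Networks.** On the unit sphere, an infinitely wide fully connected network is described by its correlation map $\kappa$. Its covariance $\kappa_L$ and its NTK $\Theta_L$ are functions of the inner product (Jacot et al., 2018):
$$\kappa_0(t)=\Theta_0(t)=t,\qquad \kappa_{l+1}=\kappa\circ\kappa_l,\qquad \Theta_{l+1}=\kappa_{l+1}+\kappa'(\kappa_l)\,\Theta_l .$$

**Definition 1 (Source model).** Let $f_0$ have $c_S$ independent centered Gaussian coordinates with covariance $\kappa_L(z\cdot z')$. Let $(X_S,Y_S)$ be a source dataset of $N_S\ge0$ unit vectors with labels. Put $K_S=\Theta_L(X_SX_S^T)$ and fix $\sigma_S\ge0$. The source model is
$$f_S(z)^T=f_0(z)^T+\Theta_L(z^TX_S^T)\,[K_S+\sigma_SI]^{-1}\big(Y_S-f_0(X_S)\big). \tag{2}$$

Scalar functions act entrywise on matrices. For $\sigma_S=0$, Eq. (2) is the infinite-width limit of gradient descent training (Lee et al., 2019). Its mean is the kernel ridge regressor assumed by Chung et al. (2025).

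Large-depth asymptotics of these kernels appear in Hayou et al. (2019) and Terjék and González-Sánchez (2025). They are related to critical branching processes (Slack, 1968; Liang and Tran-Bach, 2022). Lemma 1 below is close to these results, and we prove it in the form we need.

**Near-Zeros of Gaussian Fields.** The closest probabilistic precedent is the exponential limit law for the minimum modulus of a Gaussian trigonometric polynomial (Yakir and Zeitouni, 2021). That problem has one parameter and two constraints. Our field has any number of parameters, is not stationary, and must approach a singular variety. We use the double-sum method of Pickands (1969). For large datasets we use the spherical-cap argument of source coding (Sakrison, 1968), and the combination of second moments with concentration due to Frieze (1990).

## 3 Theoretical Framework

**Assumption 1 (Edge of chaos).** The map $\kappa$ is a power series with nonnegative coefficients and $\kappa(1)=\kappa'(1)=1$. For some $A>0$ and $\beta\in[\frac12,1]$, we have $1-\kappa'(1-u)\sim Au^\beta$ as $u\downarrow0$.

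ReLU with He initialization has $\kappa'(t)=1-\arccos(t)/\pi$, so $\beta=\frac12$ and $A=\sqrt2/\pi$. Nonlinear activations at the edge of chaos with $\kappa''(1)<\infty$ have $\beta=1$.

**Assumption 2 (Separation).** There is $\rho\in(0,1)$ that bounds in absolute value the inner product of any two different target inputs, of any two different source inputs, and of any $a_\delta(x_i)$ with any source input.

We separate the constant parts of the two kernels by setting
$$v_L=1-\kappa_L(0),\quad R=v_L^{-1/2},\quad \bar\kappa_L=\frac{\kappa_L-\kappa_L(0)}{v_L},\quad \psi_L=\Theta_L-\Theta_L(0),\quad \gamma=\frac{\beta}{1+2\beta}.$$

**Lemma 1.** *Under Assumption 1, the following hold as $L\to\infty$.*

*(a) $v_L^\beta\sim(1+\beta)/(A\beta L)$. For ReLU, $R\sim\sqrt2L/(3\pi)$.*

*(b) $u(1-Cu^\beta)\le1-\bar\kappa_L(1-u/R^2)\le u$ for $0\le u\le R^2$, with $C$ independent of $L$.*

*(c) $\bar\kappa_L(1-u_L/R^2)\to0$ whenever $u_L\to\infty$ and $u_L\le R^2$. Also $\bar\kappa_L\to0$ with all derivatives, locally uniformly on $(-1,1)$.*

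*(d) $\Theta_L(1)=L+1$ and $\Theta_L(0)\sim\gamma L$. Also $\psi_L\to\gamma U$ with all derivatives, locally uniformly on $(-1,1)$. Here $U$ is analytic, and on $[0,1)$,*
$$U(t)=\lim_{l\to\infty}\frac{\kappa_l(t)-\kappa_l(0)}{\kappa_{l+1}(0)-\kappa_l(0)}.$$

The proof is in Appendix A.2. Write $f_0=\sqrt{1-v_L}\,G+\sqrt{v_L}\,g$. Here $G\sim N(0,I_{c_S})$, and $g$ is an independent field whose coordinates are independent with covariance $\bar\kappa_L$. Let $m=N_T-1$, and let the rows of $\Pi\in\mathbb R^{m\times N_T}$ be an orthonormal basis of $\mathbf 1^\perp$. Optimizing over $b_0$ gives
$$N_T\mathcal L_{\rm ER}=\inf_{\delta\in\Omega}\ell(F(\delta))^2,\qquad F(\delta)=R\,\Pi f_S(a_\delta(X_T)),\qquad \ell(F)=\min_B\|FB-\Pi Y_T\|_F. \tag{3}$$
Since $\Pi\mathbf 1=0$, we have $F=F^\circ+M_L+E_L$, where
$$F^\circ(\delta)=\Pi g(a_\delta(X_T)),\qquad M_L=R\,\Psi_L\big(Y_S-\sqrt{1-v_L}\,\mathbf 1G^T\big),\qquad E_L=-\Psi_L\,g(X_S), \tag{4}$$
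and $\Psi_L(\delta)=\Pi\,\psi_L(a_\delta(X_T)X_S^T)[K_S+\sigma_SI]^{-1}$.

Lemma 1 gives $K_S/L\to(1-\gamma)I+\gamma\mathbf 1\mathbf 1^T$. For fixed data, $\Psi_L$ is therefore $O(1/L)$ in $C^1(\Omega)$, and $M_L\to M$ in $C^1(\Omega)$. If $\beta>\frac12$, then $R/L\to0$ and $M=0$. If $\beta=\frac12$, then $R/L\to A/3$ and
$$M(\delta)=\frac A9\,\Pi\,U\big(a_\delta(X_T)X_S^T\big)\Big(I-\frac{\mathbf 1\mathbf 1^T}{N_S+3}\Big)\big(Y_S-\mathbf 1G^T\big). \tag{5}$$

### 3.1 Empirical Risk on a Fixed Target Dataset

Let $r$ be the rank of the centered label matrix $\Pi Y_T$. The risk cannot vanish if $r>c_S$. Otherwise, the output mapping leaves $n=r(N_T-1-c_S)$ constraints for the prompt.

**Theorem 1 (Limit law of the empirical risk).** *Let Assumptions 1 and 2 hold, with $p$ and both datasets fixed. Suppose $1\le r\le c_S$ and $n>p$. Then, for every $t>0$,*
$$\lim_{L\to\infty}\mathbb P\Big(N_T\mathcal L_{\rm ER}\ge t^2R^{-2p/(n-p)}\Big)=\mathbb E_G\exp\big(-\Lambda\,t^{\,n-p}\big),$$
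*where $\Lambda=\Lambda(G)\in(0,\infty)$ is given by Eq. (6). Hence $\mathcal L_{\rm ER}$ has exact order $L^{-p/(\beta(n-p))}$ in probability. This order is attained with $\|b\|=O_{\mathbb P}(R)$.*

To define $\Lambda$, choose $\Pi$ and an orthonormal basis of $\mathbb R^{c_T}$ so that $\Pi Y_T$ vanishes outside its top left $r\times r$ block $Y_0$, which is diagonal and positive. For $P\in GL_{c_S}(\mathbb R)$ and $V\in\mathbb R^{(m-c_S)\times(c_S-r)}$, put
$$F_{P,V}=\begin{pmatrix}I\\(0\ \ V)\end{pmatrix}P,\qquad B_P=P^{-1}\begin{pmatrix}Y_0\\0\end{pmatrix},\qquad d\mu=\Big(\frac{|\det P|}{\det Y_0}\Big)^{m-c_S}\det(I+VV^T)^{r/2}\,dP\,dV.$$
Let $\Gamma_1,\dots,\Gamma_p$ be independent standard Gaussian $(m-c_S)\times c_S$ matrices. Define $J:\mathbb R^p\to\mathbb R^n$ by $Ju=\sum_iu_i\Gamma_iB_P$. With $\varphi$ the standard Gaussian density and $\omega_d$ the volume of the unit ball of $\mathbb R^d$,
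$$\Lambda=\omega_{n-p}\int_\Omega\int\varphi\big(F_{P,V}-M(\delta)\big)\ \mathbb E\sqrt{\det J^TJ}\ \ d\mu\ \frac{d\delta}{(1+|\delta|^2)^{(p+1)/2}}. \tag{6}$$

The proof is in Appendix A.3. As an example, take a scalar ReLU source, one pixel, and any nonconstant scalar labels on $N_T\ge4$ points. The risk then has order $L^{-2/(N_T-3)}$. A smooth activation halves the exponent.

### 3.2 Empirical Risk and Generalization Gap on Large Target Datasets

We now let the prompt and the target dataset grow, at any speed relative to the depth. Write $\operatorname{Var}(Y_T)=|\Pi Y_T|^2/N_T$.

**Theorem 2 (Distortion–rate law).** *Let Assumptions 1 and 2 hold, with $c_T=1$ and with $c_S,N_S,Y_S,\rho$ fixed. Let $p$, $d_T$, $N_T$, $X_S$, $X_T$ and the nonconstant labels $Y_T$ depend on $L$. Suppose that $\|X_T\|_{\rm op}^2\le C_X$ for a constant $C_X$, and that $p\log R/N_T\to\alpha\in(0,\infty)$. Then*
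$$\mathcal L_{\rm ER}/\operatorname{Var}(Y_T)\to e^{-2\alpha}\quad\text{in probability.}$$
*For ReLU, this ratio equals $L^{-2p/N_T}+o_{\mathbb P}(1)$.*

The proof is in Appendix A.4. The conditions on $X_T$ hold with high probability for uniformly random unit vectors when $N_T=O(d_T)$.

The limit is the distortion of an optimal code with $p\log_2R$ bits for $N_T$ Gaussian samples. Doubling the prompt is therefore equivalent to squaring the depth.

Theorem 2 also applies to labels that are independent standard Gaussian noise. Every predictor then has population risk at least $1$. The generalization gap of a near-minimizer of Eq. (1) is thus at least $1-e^{-2\alpha}-o_{\mathbb P}(1)$, even though $p/N_T\to0$.

**Summary and Remark.** Both theorems are governed by the single scale $R$. Chung et al. (2025) split the target NTK into a prompt part and an output part. At initialization, the mean of the first stays of order one because $\kappa_L'(1)=1$. The mean of the second, after centering, is $c_Sv_L(I+o(1))$. Up to a constant, $R^2$ is the ratio of the two parts.

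## 4 Relation between Depth, Target Data, and Source Data

### 4.1 Contribution of the Source Dataset

For a ReLU source with $N_S\ge2$, Lemma 1 gives $\lambda_{\min}[K_S]\sim3L/4$. The risk therefore has order $\lambda_{\min}[K_S]^{-2p/(n-p)}$, which agrees in direction with the trend in Chung et al. (2025). However, the rate in $L$ is the same for an untrained source and for a source trained on wrong labels. The source data act only through $M$, and their effect is explicit for scalar outputs.

**Corollary 1.** *In Theorem 1, let $c_S=c_T=1$. Let $M_\parallel$ be the coordinate of $M$ along $\Pi Y_T$, and let $M_\perp$ be the orthogonal remainder. With $Z\sim N(0,1)$,*
$$\Lambda=\frac{n!\,\omega_n\,|\Pi Y_T|^{p-n}}{(n-p)!\,(2\pi)^{(n+p)/2}}\int_\Omega e^{-|M_\perp(\delta)|^2/2}\ \mathbb E\big|Z+M_\parallel(\delta)\big|^{n-p}\,\frac{d\delta}{(1+|\delta|^2)^{(p+1)/2}}.$$
*The average of $\Lambda$ over all directions of $\Pi Y_T$ is at most its value for the untrained source.*

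The proof is in Appendix A.5. A larger $\Lambda$ means a smaller risk. Source training thus helps through the part of Eq. (5) that is aligned with the target labels, and hurts through the rest.

### 4.2 What the Kernel Approximations Miss

**Proposition 1.** *In the setting of Theorem 1, let $c_T\le c_S$, and let $Y_T$ have independent standard Gaussian entries, independent of the source. Modify Eq. (1) in either of two ways:*

*(i) replace $f_S$ by its mean, and require $\|b\|\le TR$ for a fixed $T$;*

*(ii) linearize the target model in $(\delta,b,b_0)$ at a point that does not depend on $Y_T$.*

*Then the optimal risk $\widetilde{\mathcal L}$ satisfies $\limsup_L\mathbb P(\widetilde{\mathcal L}\le w^2)\le Cw^{n-p}$ for $0<w\le1$.*

The proof is in Appendix A.6. Under either approximation the risk stays bounded away from zero in probability, whereas the true risk tends to zero. The gain from depth requires both the initialization term in Eq. (2) and the nonlinear dependence on the prompt.

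**Discussion of the Assumptions.** Our results concern the global optimum of the empirical risk, and do not say that gradient descent finds it. The width tends to infinity before the depth, and the source sample size is fixed. Convolutional sources and fully connected input transformations are not covered. The results therefore isolate one mechanism, and are not a model of the specific experiments of Chung et al. (2025).

## 5 Conclusion

Frozen depth substitutes for trainable parameters at a precise rate. Through a ReLU source, each prompt pixel stores $\log_2L$ bits. On a fixed dataset the optimal risk decays as $L^{-2p/(n-p)}$ and has an explicit limit law. The rate does not depend on what the source has learned, so a training loss that improves with source depth is not by itself evidence of transfer.

## A Appendix

### A.1 Notation Table

| Notation | Description |
|---|---|
| $c$, $m$, $n$ | $c_S$, $N_T-1$, $r(m-c)$ |
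| $R$ | inverse correlation length $v_L^{-1/2}$ |
| $F$, $\ell$ | rescaled source outputs and residual, Eq. (3) |
| $\tau(\delta,\delta')$ | $a_\delta(x_i)\cdot a_{\delta'}(x_i)$, the same for all $i$ |
| $s_{\min}$ | smallest singular value |
| $C$ | a constant independent of $L$, which may change between lines |

Unmarked matrix norms are Frobenius norms. Prompts have nonnegative entries and norm at most one. Direct computation then gives $\tau\in[\frac12,1]$ and
$$\tfrac18|\delta-\delta'|^2\le1-\tau(\delta,\delta')\le\tfrac12|\delta-\delta'|^2,\qquad |a_\delta(x_i)\cdot a_{\delta'}(x_{i'})|\le\tfrac{1+\rho}2\quad(i\ne i'). \tag{7}$$
As $w\to0$, we have $2(1-\tau(\delta,\delta+w))\sim w^TQ(\delta)w$, where
$$Q(\delta)=\frac1{1+|\delta|^2}\Big(I-\frac{\delta\delta^T}{1+|\delta|^2}\Big),\qquad \det Q(\delta)=(1+|\delta|^2)^{-p-1}.$$

### A.2 Lemma 1 and Its Proof

(a) The map $\kappa$ is strictly convex on $[0,1]$, so $\kappa(t)>t$ on $[0,1)$ and $v_l\downarrow0$. Integrating Assumption 1 gives $v_{l+1}=v_l-\frac{A+o(1)}{1+\beta}v_l^{1+\beta}$. Hence $v_{l+1}^{-\beta}-v_l^{-\beta}\to A\beta/(1+\beta)$.

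(b) Since $\kappa'\le1$, we have $\kappa_l(1-w)\ge1-w$ for $w\in[0,1]$. The chain rule then gives $1-CLw^\beta\le\kappa_L'(1-w)\le1$. Integrate over $w\in[0,uv_L]$ and use $Lv_L^\beta\le C$.

(c) Let $j$ be the least index with $v_j\le u_Lv_L$. By (a), $j=o(L)$. By monotonicity,
$$\bar\kappa_L(1-u_Lv_L)\le\bar\kappa_L(\kappa_j(0))=1-v_{L+j}/v_L\to0.$$
In particular $\bar\kappa_L\to0$ on $[0,1)$. Its coefficients are nonnegative, so the convergence is locally uniform on the complex unit disc and passes to derivatives.

(d) The recursion gives $\Theta_L(1)=L+1$. Fix $t\in[0,1)$, and fix $j$ with $t\le\kappa_j(0)$. Then $v_{l+j}\le1-\kappa_l(t)\le v_l$, so $l(1-\kappa'(\kappa_l(t)))\to(1+\beta)/\beta$. Therefore
$$\Theta_{l+1}(t)-\Theta_l(t)=1-\frac{1+\beta}{\beta l}\Theta_l(t)+o(1).$$
The error $e_l=\Theta_l(t)-\gamma l$ satisfies $e_{l+1}=(1-\frac{1+\beta}{\beta l})e_l+o(1)$. Thus $e_l=o(l)$ and $\Theta_{l+1}(t)-\Theta_l(t)\to\gamma$.

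By induction, $\Theta_{L+1}(t)=\Theta_L(\kappa(t))+t\kappa_{L+1}'(t)$, and the last term tends to zero by (c). Hence $\psi_L(\kappa(t))-\psi_L(t)\to\gamma$, and so $\psi_L(\kappa_j(0))\to j\gamma$ for each $j$. The $\psi_L$ have nonnegative coefficients, so they form a normal family on the unit disc.

Any limit point $\psi$ is convex on $[0,1)$, with $\psi(0)=0$ and $\psi\circ\kappa=\psi+\gamma$. For $0<t\le\kappa_j(0)$ we have $\psi(t)=\psi(\kappa_l(t))-\psi(\kappa_l(0))$. Comparing slopes of chords gives
$$\frac\gamma{v_{l-1}-v_l}\le\frac{\psi(t)}{\kappa_l(t)-\kappa_l(0)}\le\frac\gamma{v_{l+j}-v_{l+j+1}}.$$
Since $\kappa'(1)=1$, consecutive differences $v_l-v_{l+1}$ have ratio tending to one. So the limit defining $U$ exists, and every limit point equals $\gamma U$. ∎

### A.3 Theorem 1 and Its Proof

We condition on $G$ and allow constants to depend on it. Averaging over $G$ at the end is justified by bounded convergence. After deleting zero columns, the label matrix is $Y=\binom{Y_0}0\in\mathbb R^{m\times r}$. Put
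$$\varepsilon=tR^{-p/(n-p)},\qquad h=\varepsilon/R,\qquad\text{so that}\quad\varepsilon^nh^{-p}=t^{n-p}.$$
For an integer $q\ge1$, the *$q$-cell* at $\delta\in\Omega$ is $(\delta+h[0,q]^p)\cap\Omega$. Let $H_q(\delta)$ be the event that $\ell(F)<\varepsilon$ somewhere on this cell. On the cell, define $\Delta_\delta(u)=(F(\delta+hu)-F(\delta))/\varepsilon$.

**Step 1: Covariances.** Fix $k$, $q$ and $\eta>0$. Let $\delta_1,\dots,\delta_k$, which may depend on $L$, have mutual distances at least $\eta$. We need three facts.

- **(F1)** $\mathbb E\|\Delta_\delta(u)-\Delta_\delta(u')\|^2\le C|u-u'|^2$. So these Gaussian processes are tight, and their suprema have bounded moments of every order.
- **(F2)** Suppose $\delta_j\to\bar\delta_j$ in the interior of $\Omega$. Then the pairs $(F(\delta_j),\Delta_{\delta_j})$ converge jointly in law, with their means and covariances, to
$$\Big(M(\bar\delta_j)+Z_{j0},\ \ u\mapsto\textstyle\sum_{i=1}^p(Q(\bar\delta_j)^{1/2}u)_iZ_{ji}\Big).$$
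Here the $Z_{ji}$ are independent standard Gaussian $m\times c$ matrices.
- **(F3)** Let $\delta_{k+1}\ne\delta_1$ be at distance at least $\eta$ from $\delta_2,\dots,\delta_k$, and put $s=\min(1,R|\delta_{k+1}-\delta_1|)$. For $L\ge L_0(k,\eta)$, the vector
$$\mathbf X=\big(F(\delta_1),\dots,F(\delta_k),\,(F(\delta_{k+1})-F(\delta_1))/s\big)$$
has mean bounded by $C$ and covariance between $C^{-1}I$ and $CI$, with $C$ independent of $\eta$.

To verify them, recall that $M_L\to M$ in $C^1$, and that the $C^1$ norm of $E_L$ tends to zero in $L^2$. Since $h/\varepsilon\to0$ and $|\delta_{k+1}-\delta_1|\le s$, it suffices to treat $F^\circ$. As $\Pi\Pi^T=I$, we may work with one coordinate of $g$.

Consider two evaluations of $g$ at different target inputs, or at prompts at least $\eta/2$ apart. By (7), their covariance is $\bar\kappa_L$ evaluated in a fixed compact subset of $(-1,1)$. By Lemma 1(c), these covariances and their difference quotients in the prompts tend to zero.

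It remains to consider one target input. There the increment variance is $2(1-\theta)$, with $\theta=\bar\kappa_L(\tau)$. Lemma 1(b) gives (F1), and gives the limiting rescaled increment variance $(u-u')^TQ(u-u')$. The covariance of a rescaled increment with the value at the base point is $(\theta-1)/\varepsilon=O(\varepsilon)$. This proves (F2).

For the pair $\delta_1,\delta_{k+1}$, Lemma 1(b), monotonicity and (7) give $\theta\ge0$ and $1-\theta\asymp s^2$. The covariance matrix of the value and the increment divided by $s$ has bounded trace and determinant $(1-\theta^2)/s^2\ge C^{-1}$. This proves (F3).

**Step 2: Geometry of small residuals.** Let $\mathcal V\subset\mathbb R^{m\times c}$ be the cone of matrices whose last $m-r$ rows have rank at most $c-r$. It is an irreducible real algebraic set of codimension $n$. For small $\varepsilon$,
$$\ell(F)<\varepsilon\quad\Longrightarrow\quad\operatorname{dist}(F,\mathcal V)\le C\varepsilon\|F\|. \tag{8}$$
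Indeed, suppose $FB=Y+E$ with $\|E\|<\varepsilon\le s_{\min}(Y)/2$. Then $B$ has full column rank and $\|B^+\|_{\rm op}\le2\|F\|/s_{\min}(Y)$. The matrix $F'=F-EB^+$ satisfies $F'B=Y$, so it lies in $\mathcal V$.

We use the following consequence of Wongkew (1993). If $\mathcal W\subset\mathbb R^D$ is a real algebraic set of codimension $d$, then for all $x_0$ and all $T,e>0$,
$$\operatorname{vol}\{x:|x-x_0|\le T,\ \operatorname{dist}(x,\mathcal W)\le e\}\le C_{\mathcal W}\,e^dT^{D-d}. \tag{9}$$
Let $\mathcal V_0$ consist of the matrices in $\mathcal V$ whose top $c\times c$ block is singular. It is a proper algebraic subset of $\mathcal V$, so its codimension is at least $n+1$. By (9), for $w\le1$ its $w$-neighborhood within $\{\|F\|\le T\}$ is covered by $C_Tw^{n+1-mc}$ balls of radius $w$. Applying (9) to $\mathcal V$ in each ball gives
$$\operatorname{vol}\{\|F\|\le T,\ \operatorname{dist}(F,\mathcal V)\le e,\ \operatorname{dist}(F,\mathcal V_0)\le w\}\le C_T\,e^nw. \tag{10}$$

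**Step 3: Upper bounds.** For the points of Step 1 and large $L$, we claim
$$\mathbb P\Big(\bigcap_{j\le k}H_q(\delta_j)\Big)\le C\varepsilon^{nk},\qquad \mathbb P\Big(\bigcap_{j\le k+1}H_q(\delta_j)\Big)\le C\varepsilon^{nk}(\varepsilon/s)^n, \tag{11}$$
where $C$ depends on $k$ and $q$ but not on $\eta$.

Write $\Delta_{\delta_j}=\mathbb E[\Delta_{\delta_j}\mid\mathbf X]+\Delta_j^\circ$. By (F1) and (F3), the first term is bounded by $C(1+\|\mathbf X\|)$. The variable $\zeta=1+\max_j\sup_u\|\Delta_j^\circ(u)\|$ is independent of $\mathbf X$. It has bounded moments, because $\Delta_j^\circ$ also satisfies (F1). By (8), the event $H_q(\delta_j)$ implies
$$\operatorname{dist}(F(\delta_j),\mathcal V)\le C\varepsilon(\zeta+\|\mathbf X\|).$$
For $j=k+1$, this places the last component of $\mathbf X$ within $C(\varepsilon/s)(\zeta+\|\mathbf X\|)$ of the translate $\mathcal V-F(\delta_1)/s$.

The density of $\mathbf X$ is at most $Ce^{-\|x\|^2/C}$. Split its range into shells $T-1\le\|x\|\le T$, and apply (9) to each component, starting with the last. The second probability in (11) is at most
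$$C\varepsilon^{nk}(\varepsilon/s)^n\ \mathbb E\sum_{T\ge1}e^{-T^2/C}(\zeta+T)^C.$$
This proves the second bound. The first follows in the same way after deleting the last component of $\mathbf X$.

**Step 4: Exact asymptotics.** In the situation of (F2), we claim
$$\varepsilon^{-nk}\,\mathbb P\Big(\bigcap_{j\le k}H_q(\delta_j)\Big)\to\prod_{j\le k}\lambda_q(\bar\delta_j), \tag{12}$$
where, with $\mathbb B^n$ the unit ball,
$$\lambda_q(\delta)=\int\varphi(F_{P,V}-M(\delta))\ \mathbb E\operatorname{vol}_n\big(\mathbb B^n+JQ(\delta)^{1/2}[0,q]^p\big)\,d\mu .$$

Take $\mathbf X=(F(\delta_j))_{j\le k}$. We first discard two parts of the event. By the shell sum, the part where $\max(\|\mathbf X\|,\zeta)>T$ has probability at most $o_T(1)\varepsilon^{nk}$. By (10), the remaining part where some $F(\delta_j)$ is within $w$ of $\mathcal V_0$ has probability at most $C_Tw\varepsilon^{nk}$. Both are arbitrarily small multiples of $\varepsilon^{nk}$, uniformly in the points.

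For matrices with invertible top block $P$, use the coordinates
$$F=\begin{pmatrix}I\\S\end{pmatrix}P,\qquad S=(\varepsilon W\ \ V),\quad W\in\mathbb R^{(m-c)\times r},\qquad dF=\varepsilon^n|\det P|^{m-c}\,dP\,dV\,dW .$$
In this chart $\mathcal V=\{W=0\}$. On the part of the event that we kept, each $F(\delta_j)$ is within $C_T\varepsilon$ of a fixed compact subset of $\mathcal V\setminus\mathcal V_0$. Its coordinates $(P,V,W)$ therefore stay in a compact set with $P$ invertible. So it suffices to compute the limit over such compact sets, and then let them exhaust the chart.

The rows of $(-S\ \ I)$ span the orthogonal complement of the columns of $F$. Hence $\ell(F)=\varepsilon\|(I+SS^T)^{-1/2}WY_0\|$. The differential of $S$ in the direction $\Delta$ is $(-S\ \ I)\Delta P^{-1}$. Uniformly over compact sets of coordinates and bounded $\Delta$, it follows that
$$\varepsilon^{-1}\ell(F+\varepsilon\Delta)\to\|\widetilde W+O\Delta B_P\|,$$
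where $\widetilde W=(I+VV^T)^{-1/2}WY_0$ and $O=(I+VV^T)^{-1/2}(0\ \ {-V}\ \ I)$. The rows of $O$ are orthonormal, so the matrices $OZ_{ji}$ are standard Gaussian.

By (F2), the density of $\mathbf X$ converges uniformly to $\prod_j\varphi(\cdot-M(\bar\delta_j))$. Given bounded values of $\mathbf X$, the processes $\Delta_{\delta_j}$ converge in law to the independent linear fields of (F2). The limiting form of $H_q(\delta_j)$ is thus
$$-\widetilde W\in\mathbb B^n+JQ(\bar\delta_j)^{1/2}[0,q]^p.$$
The boundary of this convex set is Lebesgue null. So the conditional probabilities converge for almost all coordinates, and bounded convergence applies. Finally, $dW=\det(I+VV^T)^{r/2}(\det Y_0)^{c-m}\,d\widetilde W$, and integrating over $\widetilde W$ gives (12).

By Steiner's formula, as $q\to\infty$,
$$q^{-p}\operatorname{vol}_n\big(\mathbb B^n+JQ^{1/2}[0,q]^p\big)\ \downarrow\ \omega_{n-p}\sqrt{\det Q}\sqrt{\det J^TJ}.$$
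By (11), $\lambda_1$ is bounded. Hence $q^{-p}\lambda_q$ decreases to a bounded function whose integral over $\Omega$ is $\Lambda$, and $\Lambda<\infty$. The $p<n$ columns of $J$ are independent nondegenerate Gaussian vectors, so $\Lambda>0$.

**Step 5: The Poisson limit.** Divide $\Omega$ into $\nu^p$ equal cubes, and shrink each about its center by the factor $1-1/\nu$. This gives separated blocks $\Omega_j$. Let $N_j$ count the points $\delta\in qh\mathbb Z^p\cap\Omega_j$ for which $H_q(\delta)$ holds.

Let $H$ be the event $\{\inf_\Omega\ell(F)<\varepsilon\}$. The part of $\Omega$ missed by the counted cells is covered by $Ch^{-p}/\nu$ $1$-cells. By (11), for large $L$,
$$0\le\mathbb P(H)-\mathbb P(\text{some }N_j\ge1)\le C/\nu .$$

Let $I$ be a set of $k$ blocks. By (11), (12) and dominated convergence,
$$\mathbb E\prod_{j\in I}N_j\to\prod_{j\in I}t^{n-p}\int_{\Omega_j}q^{-p}\lambda_q .$$
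To pass from counts to indicators, we use
$$0\le\prod_{j\in I}N_j-\prod_{j\in I}\mathbf 1\{N_j\ge1\}\le\sum_{i\in I}(N_i-1)\prod_{j\in I}N_j.$$
Each term on the right counts two distinct $q$-cells in block $i$ and one $q$-cell in each other block of $I$. Split all of them into $1$-cells. For base points $hu\neq hu'$ with $u,u'\in\mathbb Z^p$, we have $(\varepsilon/s)^n\le\varepsilon^n+|u-u'|^{-n}$. The second bound in (11), with $q=1$, bounds the expectation of the term by
$$C\nu^{-pk}(\nu^{-p}+e_q),\qquad e_q=q^{-p}\sum_{u\in\mathbb Z^p\cap[0,q)^p}\ \sum_{u'\in\mathbb Z^p\setminus[0,q)^p}|u-u'|^{-n}.$$
Here $C$ does not depend on $q$ or $\nu$. Since $n>p$, the function $|u|^{-n}$ is summable on $\mathbb Z^p\setminus\{0\}$, and so $e_q\to0$.

There are at most $\nu^{pk}$ sets $I$. Letting $L\to\infty$, then $q\to\infty$, then $\nu\to\infty$, we obtain for each $k$
$$\sum_{|I|=k}\mathbb P(N_j\ge1\text{ for all }j\in I)\to\frac{(\Lambda t^{n-p})^k}{k!}.$$
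The Bonferroni inequalities give $\mathbb P(H)\to1-\exp(-\Lambda t^{n-p})$. By (3), this is the stated limit law. The order in $L$ follows from Lemma 1(a).

Finally, apply the discarding argument of Step 4 with $k=q=1$ to all $O(h^{-p})$ cells. Outside an event of arbitrarily small probability, every prompt with $\ell(F(\delta))<\varepsilon$ has $\|F(\delta)^+\|\le C$. Its optimal output mapping $b^T=R\,F(\delta)^+\Pi Y_T$ then has norm $O(R)$. ∎

### A.4 Theorem 2 and Its Proof

Here $m\to\infty$ and $p=o(m)$. Rescale the labels so that $y=\Pi Y_T$ has $|y|^2=m$.

**Step 1: The training terms are negligible.** For any vector $z$, we have $|\Pi z|^2=\frac1{2N_T}\sum_{i,i'}(z_i-z_{i'})^2$. The functions $\psi_L$ are uniformly Lipschitz on $[-\rho,\rho]$. So each column of $\Pi\psi_L(a_\delta(X_T)X_S^T)$ has norm at most $C\|X_T\|_{\rm op}$. Since $R=O(L)$, Eq. (4) gives $\sup_\Omega\|F-F^\circ\|=O_{\mathbb P}(1)$.

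**Step 2: Covariances in operator norm.** Let $\Sigma=X_TX_T^T$, and let $\phi$ be a power series with nonnegative coefficients and $\phi(1)<\infty$. Then
$$\|\Pi\phi(\Sigma)\Pi^T\|_{\rm op}\le C_X\phi(1),\qquad \|\Pi\phi(\Sigma)\Pi^T-\phi(1)I\|_{\rm op}\le C_X\rho^{-2}\phi(\rho). \tag{13}$$
It suffices to check monomials $u^d$. The case $d=0$ follows from $\Pi\mathbf 1=0$ and $C_X\ge1$. For $d\ge1$, the first bound is Schur's inequality for entrywise products. The second is immediate for $d=1$. For $d\ge2$, it follows from the row-sum bound $\sum_{i'\ne i}|\Sigma_{ii'}|^d\le\rho^{d-2}(\Sigma^2)_{ii}\le C_X\rho^{d-2}$.

Let $\xi(\delta)$ be a column of $F^\circ(\delta)$. The cross-covariance of $\xi(\delta)$ and $\xi(\delta')$ is $\Pi\phi_{\delta\delta'}(\Sigma)\Pi^T$, where
$$\phi_{\delta\delta'}(u)=\bar\kappa_L\bigg(\frac{u+\delta\cdot\delta'}{\sqrt{(1+|\delta|^2)(1+|\delta'|^2)}}\bigg).$$
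This series has nonnegative coefficients, and $\phi_{\delta\delta'}(\rho)\le\bar\kappa_L(\frac{1+\rho}2)\to0$.

The function $\phi_{\delta\delta}+\phi_{\delta'\delta'}-2\phi_{\delta\delta'}$ is the covariance of a coordinate of $x\mapsto g(a_\delta(x))-g(a_{\delta'}(x))$ on spheres of every dimension. A continuous function with this property is a power series with nonnegative coefficients (Schoenberg, 1942). By (13), (7) and Lemma 1(b), uniformly in the prompts,
$$\|\operatorname{Cov}(\xi(\delta),\xi(\delta'))-\bar\kappa_L(\tau)I\|_{\rm op}\to0,\qquad \|\operatorname{Cov}(\xi(\delta)-\xi(\delta'))\|_{\rm op}\le C_XR^2|\delta-\delta'|^2. \tag{14}$$

**Step 3: Lower bound.** Fix $0<w<e^{-2\alpha}$. Put $s=1/(R\log R)$, and take an $s$-net of $\Omega$ with at most $(3/s)^p=e^{(\alpha+o(1))m}$ points.

For a net point $\delta_0$, consider the process $z\cdot(\xi(\delta)-\xi(\delta_0))$ with $|z|=1$ and $|\delta-\delta_0|\le s$. By (14), its canonical distance is at most $CR(|\delta-\delta'|+s|z-z'|)$, and its variance is at most $CR^2s^2$. The Sudakov–Fernique inequality bounds its expected supremum by $CRs\sqrt m$. Gaussian concentration and a union bound over the net give, with probability tending to one,
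$$\|F^\circ(\delta)-F^\circ(\delta_0)\|\le CRs\sqrt m=o(\sqrt m)$$
for all such pairs $\delta,\delta_0$.

By (14), the density of $F^\circ(\delta_0)$ is at most $e^{o(m)}$ times that of a matrix with independent $N(0,1+o(1))$ entries. For that matrix, $\ell^2/m$ has the law ${\rm Beta}(\frac{m-c}2,\frac c2)$, so
$$\mathbb P(\ell^2\le wm)=w^{m/2}e^{o(m)}.$$
Its smallest singular value is at least $c^{-1/2}$ times the least distance from a column to the span of the others. Each such distance is a scaled $\chi_{m-c+1}$ variable. Hence $\mathbb P(s_{\min}\le\eta\sqrt m)\le c\,(C\eta)^{m-c+1}$.

For small $\eta$, a union bound shows that, with probability tending to one, every net point has $\ell(F^\circ(\delta_0))^2>wm$ and $s_{\min}(F^\circ(\delta_0))>\eta\sqrt m$. By Step 1, uniformly in $\delta$,
$$\ell(F(\delta))\ge\ell(F^\circ(\delta_0))-\frac{\|F(\delta)-F^\circ(\delta_0)\|\,|y|}{s_{\min}(F(\delta))}\ge(\sqrt w-o_{\mathbb P}(1))\sqrt m .$$

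**Step 4: Upper bound.** Fix $e^{-2\alpha}<w<1$. Put $s'=(\log R)/R$, and let $\mathcal P$ be a maximal $s'$-separated subset of $\Omega$. Comparing volumes gives
$$|\mathcal P|\ge p^{-p/2}/(\omega_ps'^p)\ge(5s')^{-p}=e^{(\alpha-o(1))m}.$$
By (7), Lemma 1(c) and (14), the joint covariance of $\xi(\delta)$ and $\xi(\delta')$ is $I+o(1)$ in operator norm, uniformly over distinct points of $\mathcal P$.

The set
$$\mathcal E=\big\{z\in\mathbb R^m:\ \big||z|-\sqrt m\big|\le1,\ \ z\cdot y\ge\sqrt{1-w}\,|z||y|\big\}$$
has standard Gaussian measure $\pi_m=w^{m/2}e^{o(m)}$, by the formula for the area of a spherical cap. On $\mathcal E$ and $\mathcal E\times\mathcal E$, the one-point and two-point densities of $\xi$ are within factors $e^{o(m)}$ of the standard ones. The number $N$ of points $\delta\in\mathcal P$ with $\xi(\delta)\in\mathcal E$ therefore satisfies
$$\mathbb EN=|\mathcal P|\pi_me^{o(m)}\to\infty,\qquad \mathbb EN^2\le\mathbb EN+(\mathbb EN)^2e^{o(m)}.$$
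Hence $\mathbb P(N\ge1)\ge e^{-o(m)}$.

Let $D=\min_{\delta\in\mathcal P}|\sqrt{1-w}\,\xi(\delta)-y|$. Expanding the square shows that $D^2\le wm+1$ when $N\ge1$. Each $\xi(\delta)$ is the image of one standard Gaussian vector under a linear map of norm at most $2$, so $D$ is a $2$-Lipschitz function of that vector. Gaussian concentration first forces $\mathbb ED\le\sqrt{wm}+o(\sqrt m)$, and then gives $D\le\sqrt{wm}+o_{\mathbb P}(\sqrt m)$. By Step 1, $\inf_\Omega\ell(F)\le D+O_{\mathbb P}(1)$.

Letting $w\to e^{-2\alpha}$ in Steps 3 and 4 completes the proof. ∎

### A.5 Corollary 1 and Its Proof

Here $P$ is a scalar, $V$ is absent, $Y_0=|\Pi Y_T|$ and $m=n+1$. We have $F_{P,V}=P\hat y$, with $\hat y$ the direction of $\Pi Y_T$, and $d\mu=|P/Y_0|^n\,dP$. The matrix $J$ is $Y_0/P$ times a standard Gaussian $n\times p$ matrix. By Gram–Schmidt,
$$\mathbb E\sqrt{\det J^TJ}=\Big|\frac{Y_0}P\Big|^p\prod_{j=n-p+1}^n\mathbb E\chi_j,\qquad \mathbb E\chi_j=\frac{j\,\omega_j}{\sqrt{2\pi}\,\omega_{j-1}}.$$
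Substituting into Eq. (6) gives the formula.

In polar coordinates, the average over $\hat y$ of $\int_{\mathbb R}\varphi(P\hat y-M)|P|^{n-p}\,dP$ is a constant multiple of $\int_{\mathbb R^m}\varphi(z-M)|z|^{-p}\,dz$. The Gaussian measure of a centered ball is largest when the mean is zero. So this integral is largest at $M=0$. ∎

### A.6 Proposition 1 and Its Proof

Fix $\Pi$ independently of the labels. Then $\Pi Y_T$ is standard Gaussian in dimension $mc_T$, and $r=c_T$ almost surely. Put $d=p+c_Sc_T$, so that $mc_T-d=n-p$.

In case (i), the centered predictions are $M_L(\delta)B$, with $G=0$ in Eq. (4) and $\|B\|\le T$. They form the image of a fixed bounded subset of $\mathbb R^d$ under maps that are Lipschitz uniformly in large $L$. This image is covered by $Cw^{-d}$ balls of radius $w$. Its $\sqrt{N_T}\,w$-neighborhood thus has Gaussian measure at most $Cw^{n-p}$.

In case (ii), the centered predictions lie in an affine subspace of dimension at most $d$ that is independent of $Y_T$. The same bound holds for its neighborhood. ∎
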